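# BANDWIDTH CHOICE FOR PERIODIC REGRESSION WITH ARBITRARILY DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

We consider the tapered Fourier series estimate of a periodic regression function, formed from equally spaced data and a nonnegative kernel, and ask how well its bandwidth can be chosen when the joint distribution of the errors is unknown. The candidate bandwidths form finite sets whose largest element tends to zero. For each nonconstant function of Sobolev smoothness greater than two, explicit rules have asymptotically at most $c$ times the risk of the best candidate, uniformly over the error distribution. For symmetric errors, $c=1$ if the rule may randomize and $c=3/2$ if it may not. For errors that merely have mean zero, the constants are $4/3$ and $5/3$. None of the four can be lowered for general candidate sets. With exactly two derivatives the constants can be approached arbitrarily closely, but 1 cannot in general be attained. With fewer, no finite constant can be guaranteed, even for stationary Gaussian errors.

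## 1. Introduction

Rice (1984) showed that minimizing an unbiased estimate of risk gives an asymptotically optimal bandwidth when the errors are independent with a common variance. He closed with a warning about serial correlation. The usual response has been to replace independence by some other model for the errors. Here we ask what can be achieved with no model for their dependence or their variances.

The data are

$$y_j=f(j/n)+\varepsilon_j,\qquad j=0,\dots,n-1,$$

where $f$ has period one. We write $Y=f+\varepsilon$, using $f$ also for the vector of sampled values. For $v\in\mathbb R^n$ put

$$v_{kn}=n^{-1}\sum_j v_je^{-2\pi ijk/n}\quad(-n/2\le k<n/2),\qquad \|v\|^2=n^{-1}\sum_jv_j^2=\sum_k|v_{kn}|^2 .$$

The Fourier coefficients of the function $f$ are $f_k$. The Sobolev space $H^s$ has squared norm $\sum\max(1,|k|)^{2s}|f_k|^2$.

Let $w$ be a symmetric, square integrable probability density on $[-\frac12,\frac12]$, and let $\tilde w(t)=\int w(x)\cos(2\pi tx)\,dx$. Rice's estimate with bandwidth $1/\lambda$ is $W_\lambda Y$, where $W_\lambda$ multiplies the $k$th coefficient by $h_k(\lambda)=\tilde w(k/\lambda)$. Its loss and risk are

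$$L(\lambda)=\|W_\lambda Y-f\|^2,\qquad R(\lambda)=EL(\lambda).$$

The candidates for $\lambda$ form a finite set $\Lambda_n$, of any size, with $\ell_n=\min\Lambda_n\to\infty$ at any rate. A *selector* is a measurable function $\hat\lambda$ of $Y$ with values in $\Lambda_n$. A randomized selector may also use an independent random draw. We judge a selector by

$$\Gamma_n(f)=\sup\frac{EL(\hat\lambda)}{\min_{\Lambda_n}R(\lambda)}.\tag{1.1}$$

The supremum is over one of two classes of distributions of $\varepsilon$, both with finite variances. In the *symmetric* class, $\varepsilon$ and $-\varepsilon$ have the same distribution. This class contains every centered Gaussian vector. In the *mean zero* class we require only $E\varepsilon=0$.

**Table 1.** *The constants $c^*$.*

| Errors | Randomized selector | Nonrandomized selector |
|---|:-:|:-:|
| Symmetric | 1 | 3/2 |
| Mean zero | 4/3 | 5/3 |

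For each entry we construct a selector with $\limsup\Gamma_n(f)\le c^*$ for every nonconstant $f\in\bigcup_{s>2}H^s$. In particular, one randomized selector is asymptotically optimal uniformly over all Gaussian covariance matrices. All four constants are best possible for certain sets of two candidates. The randomized constants are also best possible on the integers in $[\log n,n]$, provided $\tilde w$ has a real zero, as it does for the Epanechnikov kernel and for the kernel in Rice's simulation.

The construction is suggested by Rice's proofs, which divide the frequencies at a small multiple of $\lambda$. If $f''\in L_2$, the part of $f$ above the division is negligible compared with the bias. The errors at those frequencies are therefore, in effect, observed. Below the division, we show that only one linear functional of the errors affects the comparison of bandwidths. The constants in Table 1 are the cost of not observing that functional.

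For independent errors, general optimality theorems were given by Li (1987) and Kneip (1994). Chiu (1989), Altman (1990) and Hart (1991) treat stationary errors with short memory, Chiu by inserting an estimated error spectrum into Rice's criterion. De Brabanter et al. (2011) avoid estimating short range correlations by using bimodal kernels. Hall, Lahiri and Polzehl (1995) obtain optimal bandwidths under short or long memory, given a suitable block length. Beran and Feng (2002) treat fractional autoregressions, and Benhenni, Girard and Louhichi (2020) treat martingale differences. Each of these papers restricts the dependence. In inverse problems, rules that do not use the noise level are known to give optimal orders under conditions on the noise or on average (Kindermann and Neubauer, 2008; Bauer and Reiss, 2008). We know of no published determination of the constants in (1.1).

Several of our devices have precedents. Comparison with a pilot estimate of higher order and larger bandwidth underlies the double kernel method of Devroye (1989). Hall and Johnstone (1992) use the fact that part of the random variation of the loss is estimable. Adding a convex term to a criterion that is linear in the weights resembles $Q$-aggregation (Dai, Rigollet and Zhang, 2012). Our lower bounds read the same data once as signal and once as noise, as does Bakushinskii (1984).

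Section 2 defines the selectors and proves the upper bounds. Section 3 shows that the constants cannot be improved. Section 4 gives an example with Gaussian errors which shows that $f''\in L_2$ is the critical smoothness.

## 2. Risk estimation without a model for the errors

With $\kappa=2\pi^2\int x^2w(x)\,dx>0$, we have

$$|h_k(\lambda)|\le1,\qquad 0\le1-h_k(\lambda)\le5(k/\lambda)^2,\qquad\lim_{\lambda\to\infty}\lambda^2(1-h_k(\lambda))=\kappa k^2.\tag{2.1}$$

Put

$$b(\lambda)=\|(I-W_\lambda)f\|,\qquad V(\lambda)=\|W_\lambda\varepsilon\|^2,\qquad M=b^2+V.$$

Then

$$L(\lambda)=M(\lambda)-2\langle(I-W_\lambda)f,W_\lambda\varepsilon\rangle,\tag{2.2}$$

so that $EM(\lambda)=R(\lambda)$ for each fixed $\lambda$.

Let $P_\lambda$ be the orthogonal projection on the frequencies $|k|\le K(\lambda)$. We assume that $f$ is nonconstant and that one of the following holds.

**(A)** $f\in H^s$ for some $s>2$, $K(\lambda)=\lambda/\log\lambda$, and $\delta=1/\log\ell_n$.

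**(B)** $f\in H^2$ and $K(\lambda)=\delta\lambda$, where $\delta>0$ is fixed and smaller than a suitable absolute constant.

In either case, for large $n$, the function $K$ is increasing on $\Lambda_n$ and satisfies $K(\lambda)\le\delta\lambda$. Also $K(\ell_n)\to\infty$. Define the statistics

$$\beta(\lambda)=\|(I-W_\lambda)P_\lambda Y\|,$$

$$\hat V(\lambda)=\|P_\lambda Y\|^2+\|W_\lambda(I-P_\lambda)Y\|^2+\delta\beta(\lambda)^2.$$

Apart from the small term $\delta\beta^2$ and the constant $\|Y\|^2$, the sum $\beta^2+\hat V$ equals

$$\|Y-W_\lambda Y\|^2-2\sum_{|k|>K(\lambda)}(1-h_k(\lambda))|Y_{kn}|^2 .$$

Rice's unbiased risk estimate has the same form up to a constant, with $\sigma^2/n$ in place of $|Y_{kn}|^2$ and with the sum over all $k$.

For a probability distribution $\alpha$ on $\Lambda_n$, let $E_\alpha$ denote averaging over $\lambda$. Our criteria for symmetric and for mean zero errors are, respectively,

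$$Q_S(\alpha)=E_\alpha(\hat V+\beta^2)+\delta^{1/3}(E_\alpha\beta)^2,\qquad Q_0(\alpha)=E_\alpha\hat V+\tfrac32(E_\alpha\beta)^2.\tag{2.3}$$

The randomized selector minimizes the criterion over all $\alpha$ and draws $\hat\lambda$ from the minimizer. The nonrandomized selector minimizes it over point masses. Ties are broken in any measurable way.

**Theorem 2.1.** *Let $f$ be nonconstant, and let the finite sets $\Lambda_n$ satisfy $\ell_n\to\infty$. Consider any of the four selectors, with its class of errors and its constant $c^*$ from Table 1. Under* (A),

$$\limsup\Gamma_n(f)\le c^*.$$

*Under* (B), $\limsup\Gamma_n(f)\le c^*+C\delta^{1/3}$ *with an absolute constant $C$.*

We need two lemmas. The first says that the bias has nearly the same direction for all candidates.

**Lemma 2.1.** *For large $n$ and all $\lambda\in\Lambda_n$, we have $b(\lambda)>0$ and*

$$\|(I-P_\lambda)f\|\le\delta^2b(\lambda).\tag{2.4}$$

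*If $u_\lambda=(I-W_\lambda)f/b(\lambda)$ and $g=P_{\ell_n}u_{\ell_n}$, then $\max_{\Lambda_n}\|u_\lambda-g\|\to0$.*

**Proof.** Take $s=2$ in case (B). Since $f_{kn}-f_k=\sum_{j\ne0}f_{k+jn}$, the Cauchy–Schwarz inequality gives

$$\sum_{-n/2\le k<n/2}|k|^{2s}|f_{kn}-f_k|^2\le C_s\sum_{|k|\ge n/2}|k|^{2s}|f_k|^2\to0.\tag{2.5}$$

By (2.1), (2.5) and dominated convergence, the coefficient sequence of $\lambda^2(I-W_\lambda)f$ converges in $\ell^2(\mathbb Z)$ to the nonzero sequence $(\kappa k^2f_k)$, uniformly on $\Lambda_n$. Hence $\lambda^2b(\lambda)$ is bounded away from zero, and the coefficient sequences of the $u_\lambda$ converge uniformly to one unit vector. That of $g$ has the same limit because $K(\ell_n)\to\infty$.

Also by (2.5), $\|(I-P_\lambda)f\|=o(K(\lambda)^{-s})$ uniformly on $\Lambda_n$. This is $o(\lambda^{-2}(\log\lambda)^{-2})$ in case (A) and $o(\lambda^{-2})$ in case (B). Either way (2.4) follows. ∎

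Put

$$Z=\langle g,\varepsilon\rangle,\qquad\eta=\delta+\max_{\Lambda_n}\|u_\lambda-g\|,\qquad m=\min_{\Lambda_n}M.$$

For the rest of this section $n$ is large, in a way that does not depend on $\varepsilon$. The constants $C$ and those implied by $O(\cdot)$ are absolute.

**Lemma 2.2.** *For every $\varepsilon\in\mathbb R^n$ there is a function $U\ge0$ on $\Lambda_n$, differing from $\hat V$ by a constant, such that at every $\lambda\in\Lambda_n$*

$$\beta=b+O(\delta^2M^{1/2}),\qquad Z^2\le(1+C\delta^2)V,\tag{2.6}$$

$$M=\beta^2+Z^2+U+O(\delta M),\tag{2.7}$$

$$L=M-2bZ+O(\eta M)=(\beta-Z)^2+U+O(\eta M).\tag{2.8}$$

**Proof.** Write $P=P_\lambda$ and $W=W_\lambda$. These operators commute, and $I-W$ has norm at most $5\delta^2$ on the range of $P$. Therefore

$$\|P\varepsilon\|^2\le(1+C\delta^2)\|WP\varepsilon\|^2\le(1+C\delta^2)V.\tag{2.9}$$

The vector $g$ lies in the range of $P$ and $\|g\|\le1$, which gives the second part of (2.6). The first part follows from (2.4), (2.9) and

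$$(I-W)PY-(I-W)f=(I-W)P\varepsilon-(I-W)(I-P)f.$$

Let $D(\lambda)=\|P_\lambda Y\|^2-\|P_\lambda\varepsilon\|^2$. By (2.4) and (2.9),

$$\begin{aligned}\hat V-\delta\beta^2-V-D&=\|P\varepsilon\|^2-\|WP\varepsilon\|^2\\&\quad+\|W(I-P)Y\|^2-\|W(I-P)\varepsilon\|^2=O(\delta^2M).\end{aligned}$$

The function $D$ need not be small, but its increments are. If $\lambda<\mu$ and $\Pi=P_\mu-P_\lambda$, then $\|\Pi f\|\le\delta^2b(\lambda)$ and $\|\Pi\varepsilon\|^2\le2V(\mu)$. Thus

$$D(\mu)-D(\lambda)=\|\Pi f\|^2+2\langle\Pi f,\Pi\varepsilon\rangle=O\big(\delta^2(M(\lambda)+M(\mu))\big).$$

Take one of the two points to be a minimizer $\lambda^\circ$ of $M$. We obtain

$$U_1:=\hat V-D(\lambda^\circ)-Z^2=V-Z^2+\delta b^2+O\big(\delta^2(b^2+V)\big).$$

For small $\delta$, the term $\delta b^2$ exceeds the part of the remainder that involves $b^2$. Hence, by (2.6),

$$U_1\ge(1-C\delta^2)V-Z^2\ge-C'\delta^2Z^2\ge-2C'\delta^2m.$$

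So $U=U_1+2C'\delta^2m$ is nonnegative and satisfies (2.7).

Finally,

$$\langle u_\lambda,W\varepsilon\rangle-Z=\langle u_\lambda-g,W\varepsilon\rangle-\langle(I-W)g,P\varepsilon\rangle=O(\eta V^{1/2}).$$

Together with (2.2), (2.6) and (2.7), this gives (2.8). ∎

**Proof of Theorem 2.1.** *Symmetric errors.* Fix $\varepsilon$, and let $\alpha_+$ and $\alpha_-$ be the distributions chosen from the data $f+\varepsilon$ and $f-\varepsilon$. The function

$$Q(\alpha)=E_\alpha M+\delta^{1/3}(E_\alpha b)^2$$

is the same for both signs. By (2.6) and (2.7), for either sign $Q_S(\alpha)$ equals a constant plus $(1+O(\delta))Q(\alpha)$, uniformly in $\alpha$. Therefore

$$Q(\alpha_\pm)\le(1+C\delta)\min Q\le(1+C\delta^{1/3})m,\tag{2.10}$$

where the minimum is over the distributions that the selector admits.

Put $x_\pm=E_{\alpha_\pm}b$. Since $Z$ changes sign with $\varepsilon$, (2.8) shows that the loss, averaged over the two signs and the random draw, is at most

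$$(1+C\delta^{1/3}+C\eta)m+|Z|\,|x_+-x_-|.\tag{2.11}$$

For the nonrandomized selector, apply (2.6) and (2.10) at the two selected points. Since $x_\pm\ge0$,

$$|Z|\,|x_+-x_-|\le\tfrac12\max_\pm(Z^2+x_\pm^2)\le(\tfrac12+C\delta^{1/3})m.$$

For the randomized selector the midpoint of $\alpha_+$ and $\alpha_-$ is also admitted, so

$$\min Q\le Q\Big(\frac{\alpha_++\alpha_-}2\Big)=\frac{Q(\alpha_+)+Q(\alpha_-)}2-\frac{\delta^{1/3}}4(x_+-x_-)^2.$$

By (2.10), $(x_+-x_-)^2\le C\delta^{2/3}m$. As $Z^2\le2m$, the last term of (2.11) is at most $C\delta^{1/3}m$.

In both cases (2.11) is at most $(c^*+C\delta^{1/3}+C\eta)m$. Take expectations, using the symmetry of $\varepsilon$ and $Em\le\min R$. This proves the first row of the table.

*Mean zero errors.* Fix a minimizer $\mu$ of $R$, and write $x_0=\beta(\mu)$ and $U_0=U(\mu)$. Let $\alpha$ be the chosen distribution and put $x=E_\alpha\beta$. We claim that for every real $z$,

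$$E_\alpha\{(\beta-z)^2+U\}\le c^*(x_0^2+z^2+U_0)-d\,x_0z,\tag{2.12}$$

where $(c^*,d)=(\frac53,\frac23)$ without randomization and $(c^*,d)=(\frac43,\frac43)$ with it.

Without randomization, minimality of $Q_0$ gives

$$\Delta:=\tfrac32(x_0^2-x^2)+U_0-U(\hat\lambda)\ge0.$$

The right side of (2.12) minus the left side equals

$$\tfrac23\Big(z+\frac{3x-x_0}2\Big)^2+\Delta+x(x_0-x)+\tfrac23U_0.$$

If $x\le x_0$, every term is nonnegative. If $x>x_0$, then $\Delta\ge0$ implies $\frac23U_0\ge x^2-x_0^2\ge x(x-x_0)$. So (2.12) holds.

With randomization, the first order conditions say that $\alpha$ is supported where $U+3x\beta$ attains its minimum $G$. Thus

$$E_\alpha U=G-3x^2,\qquad 0\le G\le U_0+3xx_0.$$

Because $U\ge0$, we have $3x\beta\le G$ on the support of $\alpha$. If $x>0$, multiplying by $\beta$ and averaging gives $E_\alpha\beta^2\le G/3$. If $x=0$, this bound is immediate. The left side of (2.12) is therefore at most

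$$\begin{aligned}\tfrac43G-3x^2-2xz+z^2&\le\tfrac43U_0+4xx_0-3x^2-2xz+z^2\\&=\tfrac43(x_0^2+z^2+U_0)-\tfrac43x_0z-\tfrac13(3x-2x_0+z)^2.\end{aligned}$$

This proves (2.12).

Taking $z=0$ in (2.12) and using (2.7) shows that $E_\alpha M\le CM(\mu)$. Taking $z=Z$ and using Lemma 2.2 then gives

$$E_\alpha L\le(c^*+C\eta)M(\mu)-d\,b(\mu)Z.$$

The number $b(\mu)$ is not random, and $EZ=0$. Hence $EL(\hat\lambda)\le(c^*+C\eta)R(\mu)$. ∎

The multipliers entered only through (2.1). Theorem 2.1 therefore also holds for the ordinary circular kernel estimate, with weights normalized to sum to one, if $w$ is Riemann integrable and $\max\Lambda_n=o(n)$. In that case the limit in (2.1) holds uniformly on $\Lambda_n$, by convergence of Riemann sums.

## 3. Optimality of the constants

We use two sequences of candidate sets,

$$\Lambda_n'=\{\lfloor n^{1/5}\rfloor,\,n\},\qquad\Lambda_n''=\mathbb Z\cap[\log n,n].$$

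**Theorem 3.1.** *Let $\Lambda_n=\Lambda_n'$. For each entry $c^*$ of Table 1 and every sequence of selectors of the corresponding type, there is a nonconstant $f\in H^3$ with $\limsup\Gamma_n(f)\ge c^*$. If $\tilde w$ has a real zero, the same holds for the two randomized entries with $\Lambda_n=\Lambda_n''$.*

A selector could be designed for one particular $f$. We first find a set of functions on which its performance is uniform.

**Lemma 3.1.** *Suppose that $\limsup\Gamma_n(f)<c^*$ for every nonconstant $f\in H^3$. Then there are a number $c<c^*$, an open ball $\mathcal B\subset H^3$ centered at a nonconstant trigonometric polynomial $f^\circ$, and dense sets $\mathcal Y_n\subset\mathbb R^n$ with the following property. For all large $n$,*

$$EL(\hat\lambda)\le c\min R\tag{3.1}$$

*whenever $f\in\mathcal B$, the errors belong to the class considered, and $Y$ takes finitely many values, all in $\mathcal Y_n$.*

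**Proof.** Let $F_N$ be the set of nonconstant $f$ such that $EL(\hat\lambda)\le(c^*-1/N)\min R$ for all $n\ge N$ and all error distributions in the class that have a compactly supported density. For such a distribution both sides are continuous in $f$, since translation is continuous in $L_1$. Thus each $F_N$ is closed in the open set of nonconstant functions, and the $F_N$ cover that set. By Baire's theorem some $F_N$ contains an open ball. We may center a smaller ball at a trigonometric polynomial.

Let $\mathcal Y_n$ be the set of common Lebesgue points of the functions $y\mapsto P(\hat\lambda=\lambda\mid Y=y)$, $\lambda\in\Lambda_n$. Its complement has measure zero. Given errors as in the statement, add an independent vector uniformly distributed on a ball about the origin. The perturbed errors remain in the class and have a compactly supported density. Letting the radius tend to zero gives (3.1) with $c=c^*-1/N$. ∎

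**Proof of Theorem 3.1.** For $c^*=1$, take $\varepsilon=0$. For the other entries suppose that the assertion fails, and apply Lemma 3.1.

Put $\lambda_1=\lfloor n^{1/5}\rfloor$ and $x=x(\lambda)=(\lambda_1/\lambda)^2$. For $\Lambda_n'$ let $\nu=\lfloor n^{1/4}\rfloor$. For $\Lambda_n''$ let $\nu=\lfloor t_0\lambda_1\rfloor$, where $t_0$ is the first positive zero of $\tilde w$. In both cases $h_\nu(\lambda_1)\to0$. Moreover, for each $\tau\in(0,1)$, $h_\nu(\lambda)$ is eventually bounded away from zero on the candidates with $x\le1-\tau$.

In this proof let $g$ be $-(f^\circ)''$ normalized to unit norm. Let $\phi(t)=\sqrt2\cos2\pi\nu t$, and set

$$b_1=\kappa\lambda_1^{-2}\Big(\sum k^4|f_k^\circ|^2\Big)^{1/2},\qquad y(z,a)=f^\circ+b_1(zg+a\phi).$$

For large $n$ the sampled vectors $g$ and $\phi$ are orthonormal. We shall give $Y$ various distributions on points $y(z,a)$, always taking $f$ to be the mean. These means will tend to $f^\circ$ in $H^3$, uniformly. The errors will have the form $b_1(zg+a\phi)$ with $z$ and $a$ bounded. For such an error, (2.1) gives

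$$b_1^{-1}(W_\lambda Y-f)=(z-x)g+ah_\nu(\lambda)\phi+o(x+|z|)\tag{3.2}$$

in norm, uniformly on $\Lambda_n$. We measure losses and risks in units of $b_1^2$. In particular,

$$L(\lambda_1)=(1-z)^2+o(1),\qquad L(n)=z^2+a^2+o(1).\tag{3.3}$$

For each $n$ only finitely many points and distributions occur. Move each point once, by an arbitrarily small amount, into $\mathcal Y_n$. The means remain samples of members of $\mathcal B$, since sampling is an open map. Each $L(\lambda)$ changes by as little as we please. The symmetric distributions used are point masses or are uniform on two points, so they remain symmetric about their means. We may therefore apply (3.1) and omit the displacement from the notation.

We first note what happens at a point $y(z,0)$. Apply (3.1) to the point mass there. The error is zero and $x(n)\to0$, so (3.2) gives

$$E\{x(\hat\lambda)^2\mid Y=y(z,0)\}\to0.\tag{3.4}$$

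*The constant $4/3$.* Fix $\tau\in(0,1)$. Choose $A$ so that, for large $n$, $Ah_\nu(\lambda)\ge2$ at every candidate with $x\le1-\tau$. Let $Y$ be uniform on

$$y(2,0),\qquad y(-1,A),\qquad y(-1,-A).$$

The mean is $f^\circ$, and $R(\lambda_1)=3+o(1)$. At the first point the expected loss is $4+o(1)$, by (3.4). At the other two points, (3.2) shows that every candidate has loss at least $(2-\tau)^2-o(1)$: use the component along $g$ if $x>1-\tau$, and the component along $\phi$ otherwise. Thus $c\ge(2-\tau)^2/3$ for every $\tau$, contrary to $c<4/3$.

*The constant $5/3$.* Now the candidates are $\lambda_1$ and $n$, and the selector is nonrandomized. Let $a=\pm\sqrt{3/2}$, and suppose that $\lambda_1$ is selected at $y(\frac12,a)$. Give that point probability $p$, and give $y(2,-pa/(1-p))$ probability $1-p$. The mean is $y(2-\frac32p,0)$. By (3.3),

$$EL(\hat\lambda)\ge p\{1+\tfrac32(1-p)\}^2-o(1),$$

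$$R(n)=\tfrac94p(1-p)+\frac{3p}{2(1-p)}+o(1).$$

The ratio of the main terms tends to $5/3$ as $p\to0$. For a small fixed $p$ this violates (3.1) when $n$ is large. Hence $n$ is selected at both points $y(\frac12,\pm\sqrt{3/2})$.

Give each of these two points probability $1/3$, and each of $y(-1,\pm2)$ probability $1/6$. The mean is $f^\circ$, and

$$EL(\hat\lambda)\ge\tfrac23\cdot\tfrac74+\tfrac13\cdot4-o(1)=\tfrac52-o(1),\qquad R(\lambda_1)=\tfrac32+o(1).$$

This contradicts $c<5/3$.

*The constant $3/2$.* Let $Y$ be uniform on $y(0,\pm2)$. If $n$ were selected at both points, the ratio of risks would be $4+o(1)$. So $\lambda_1$ is selected at $y(0,a_0)$ for some $a_0\in\{-2,2\}$. With $J=\lfloor n^{3/8}\rfloor$, consider the points

$$Y^{(j)}=y\big(2j,\,(-1)^ja_0(1-j/J)\big),\qquad0\le j\le J.$$

The point $Y^{(J)}$ and the midpoints of consecutive points are within

$$O(b_1J+b_1\nu^3/J)=O(n^{-1/40})$$

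of $f^\circ$ in $H^3$. By (3.4), $n$ is selected at $Y^{(J)}$. Hence for some $j$ the selector chooses $\lambda_1$ at $Y^{(j)}$ and $n$ at $Y^{(j+1)}$.

Let $Y$ be uniform on these two points. The errors there are $-b_1(g+a\phi)$ and $b_1(g+a\phi)$, respectively, for some $|a|\le2$. By (3.3),

$$\frac{EL(\hat\lambda)}{\min R}=\frac{(4+1+a^2)/2}{1+\min(1,a^2)}+o(1)\ge\frac32-o(1).$$

This contradicts $c<3/2$. ∎

## 4. An example with Gaussian errors

Case (B) of Theorem 2.1 leaves a small excess over $c^*$, and nothing is asserted there for $s<2$. For the entry $c^*=1$ the excess cannot be removed, and below $s=2$ no finite constant is possible. Both statements hold for arbitrary estimates, with the errors taken from a single stationary Gaussian sequence.

Let $\mathcal P$ be the set of even integrable functions $p\ge1$ on $[-\frac12,\frac12]$, with the $L_1$ metric. For $p\in\mathcal P$, let the errors be the first $n$ terms of a centered stationary Gaussian sequence with spectral density $p$.

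**Theorem 4.1.** *Let $\hat f_n$ be any estimates of the vector $f$, possibly randomized, and put*

$$\Gamma(f,p)=\limsup_{n\to\infty}\frac{E\|\hat f_n-f\|^2}{\min_{\Lambda_n''}R}.$$

1. *There are a nonconstant $f\in H^2$ and a $p\in\mathcal P$ with $\Gamma(f,p)>1$.*
2. *If $\frac12<s<2$, there are a nonconstant $f\in H^s$ and a $p\in\mathcal P$ with $\Gamma(f,p)=\infty$.*

**Proof.** Fix $s\in(\frac12,2]$. We may suppose that $\Gamma(f,p)<\infty$ for all nonconstant $f\in H^s$ and all $p\in\mathcal P$. For fixed $n$ the numerator is lower semicontinuous in $(f,p)$, by Fatou's lemma, and the denominator is continuous. Baire's theorem gives $A<\infty$, $r>0$, a nonconstant trigonometric polynomial $f^\circ$ and a bounded $p^\circ\in\mathcal P$ such that

$$E\|\hat f_n-f\|^2\le A\min R\quad\text{if }n\ge A,\ \ \|f-f^\circ\|_{H^s}<r,\ \ \|p-p^\circ\|_1<r.\tag{4.1}$$

Let $\nu=\lfloor n^{1/10}\rfloor$. If $s<2$, put $a^2=\nu^{-2-s}$ and $T=1$. If $s=2$, put $a^2=u\nu^{-4}$ and $T=r^2/u$, where $u>0$ will be chosen small. With independent standard normal variables $\xi,\xi'$, let

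$$\zeta(t)=a(\xi\cos2\pi\nu t+\xi'\sin2\pi\nu t).$$

Then $\|\zeta\|^2=a^2X$, where $X$ is standard exponential. For large $n$, $X<T$ implies $\|\zeta\|_{H^s}<r$.

Let $\gamma_n$ be the spectral density with covariances

$$a^2(1-n^{-3})^{|j|}\cos(2\pi\nu j/n).$$

It is bounded and has integral $a^2$. Its $n\times n$ covariance matrix differs from that of $(\zeta(j/n))_{0\le j<n}$ by at most $a^2/n$ in Frobenius norm. Choose $n_1<n_2<\cdots$ so rapidly increasing that $p=p^\circ+\sum_i\gamma_{n_i}$ satisfies

$$\|p-p^\circ\|_1<r,\qquad\sup\Big(p^\circ+\sum_{j<i}\gamma_{n_j}\Big)\le n_i^{1/5},\qquad\sum_{j>i}\int\gamma_{n_j}\le n_i^{-1}.$$

From now on $n=n_i$ and $p'=p-\gamma_n$. By Parseval's relation, $\sum_kh_k(\lambda)^2\le\lambda\int w^2$. Under $p'$ we therefore have, uniformly for $1\le\lambda\le n^{1/5}$,

$$EV(\lambda)=O(n^{-3/5})=o(a^2).\tag{4.2}$$

First regard $\zeta$ as part of the regression function. For the pair $(f^\circ+\zeta,p')$, (2.1) and (4.2) give $R(\lfloor n^{1/5}\rfloor)=o(a^2)$, uniformly on $X<T$. By (4.1), $\|\hat f_n-f^\circ-\zeta\|/a\to0$ in probability on this event. Averaging over $\zeta$, we obtain

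$$\liminf E\min\{a^{-2}\|\hat f_n-f^\circ\|^2,\,T\}\ge E(X;X<T)=1-(1+T)e^{-T}.\tag{4.3}$$

After this averaging, $Y$ is Gaussian with mean $f^\circ$. Its covariance matrix and the one given by $p$ both dominate the identity, and they differ by $o(1)$ in Frobenius norm. The Kullback–Leibler divergence between the two distributions thus tends to zero, and so does their total variation distance. Hence the lower bound (4.3) also holds under the fixed pair $(f^\circ,p)$.

Under that pair, for any fixed $t>0$, (4.2) gives

$$a^{-2}R(\lfloor\nu/t\rfloor)\le\frac{C_0t^4}{a^2\nu^4}+\tilde w(t)^2+o(1),\tag{4.4}$$

where $C_0>0$ depends only on $f^\circ$ and $w$.

If $s<2$, then $a^2\nu^4\to\infty$. Since $\tilde w(t)\to0$ as $t\to\infty$, (4.3) and (4.4) imply $\Gamma(f^\circ,p)=\infty$. This contradiction proves the second assertion.

If $s=2$, take $t^2=\kappa u/(2C_0)$. For small $u$ we have $\tilde w(t)^2\le1-\kappa t^2$, so the right side of (4.4) is at most $1-\kappa^2u/(4C_0)+o(1)$. On the other hand, $(1+T)e^{-T}=o(u)$ as $u\to0$. Thus $\Gamma(f^\circ,p)>1$ when $u$ is small enough. ∎

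Some questions remain. On a fine grid such as $\Lambda_n''$ we have not determined the nonrandomized constants. When $\tilde w$ has a zero they lie in $[1,\frac32]$ and $[\frac43,\frac53]$, and they may depend on the kernel. The upper bounds are uniform in the error distribution but asymptotic for each fixed $f$, and we have not studied the selectors in small samples. Finally, Lemma 2.2 uses the fact that $P_\lambda$ commutes with $W_\lambda$, so boundaries and unequal spacing would require a further argument.
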